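# When Can the Missingness Process Be Ignored? A Complete Graphical Criterion for Saturated Imputation of Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which queries are estimated consistently when incomplete discrete data are fitted by a saturated model that ignores the missingness process. The missingness graph is arbitrary: it may contain latent variables, edges between mechanisms, self-masking and incomplete auxiliary variables. We define, in polynomial time, a set of *safe* variables. Consider a marginal query, or a conditional query with no redundant incomplete conditioning variable. It is recovered in every positive finite-state model of the graph if and only if all of its variables are safe. It follows that an incomplete auxiliary variable never makes such a query recoverable by this method, although it can bias a variable that is missing completely at random. Deciding whether some set of auxiliary variables works is NP-complete. For randomized trials in which only the outcome is missing, the inducing-path condition of Mohan and Pearl [2014] is exactly the condition for such a set to exist.

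## 1 Introduction

Incomplete datasets are routinely analysed as though the values were missing at random (MAR). The analyst selects the variables of interest, adds auxiliary variables, and runs EM or multiple imputation. Mohan and Pearl [2014] call such algorithms *graph-blind*, because they never consult the graph that describes the missingness process. Their paper develops estimators that do consult it. It also notes that earlier graphical studies of attrition and auxiliary variables had treated a single missingness mechanism and left interacting mechanisms unexamined.

Suppose that the graph is not MAR. Which conclusions of the blind analysis remain correct? Recoverability theory does not answer this question, since it asks whether *some* estimator works. Nor is it enough to examine the joint distribution. One badly behaved auxiliary variable ruins the joint distribution, but may or may not affect the query. The difficulty is that the blind estimate generally has no closed form, and its errors pass between incomplete variables.

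We answer the question for every missingness graph, with finite-valued variables, positive distributions and a saturated imputation model. A variable is estimated wrongly for one of two reasons: it is connected to its own mechanism, or it can reach a certain kind of cycle in a derived graph. Most of the work lies in proving that the error created on such a cycle reaches every variable upstream of it.

Section 2 defines blind recoverability. Section 3 gives the criterion and Section 4 states its completeness. Section 5 treats the choice of auxiliary variables, and Section 6 treats causal queries and attrition. Sections 7 and 8 contain related work and conclusions. All proofs are in the appendix.

## 2 Missingness Graphs and Blind Recoverability

An *m-graph* [Mohan et al., 2013] is a DAG $G$ on $V\cup U\cup R$. The substantive variables $V$ are fully observed ($V_o$) or partially observed ($V_m$), and the variables $U$ are latent. Each $X\in V_m$ has a binary mechanism $R_X$ and is recorded exactly when $R_X=0$. Every child of a mechanism is a mechanism. We omit the proxy variables.

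A *model* of $G$ consists of finite state spaces for $V\cup U$ and a distribution that factorizes according to $G$, with $P(V,R)>0$.

Walks may repeat nodes. A walk is *active* given $C$ if its colliders lie in $C$ and its non-colliders do not. D-separation, written $\perp$, is the absence of an active walk [Shachter, 1998].

### 2.1 Blind recoverability

A *record* $z$ lists the values of $V_o$ and of a subset of $V_m$. We write $v\in z$ if the complete value $v$ agrees with $z$, and put $q(z)=\sum_{v\in z}q(v)$. The *manifest law* $m$ is the distribution of the record. Its *fit* $\hat P=F(m)$ maximizes

$$L_m(q)=\sum_z m(z)\log q(z)\tag{1}$$

over all distributions $q$ on $V$. For positive $m$, it is the unique positive solution of

$$\nabla_m q(v):=\sum_{z\ni v}\frac{m(z)}{q(z)}=1\quad\text{for all }v.\tag{2}$$

The fit is the large-sample limit of the saturated maximum likelihood estimate that ignores the mechanisms. Equation (2) says that imputing every record from $q$ reproduces $q$.

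**Definition 1 (Blind recoverability).** Let $A\ne\emptyset$ and $B$ be disjoint subsets of $V$. The query $P(a|b)$ is *blindly recoverable* in $G$ if $\hat P(a|b)=P(a|b)$ in every model of $G$. The variables outside $A\cup B$ are *auxiliary*.

A query is *reduced* if no $S\in B\cap V_m$ satisfies $A\perp S\mid B\setminus S$. Marginal queries are reduced. Dropping redundant variables one at a time turns any query into a reduced one with the same value.

## 3 Recovering Probabilistic Queries Blindly

**Definition 2 (Conflict graph).** The *conflict graph* has node set $V_m$. For $X\neq Y$, it has an arrow from $X$ to $Y$ if

$$X\not\perp\{Y,R_Y\}\mid V_o\cup\{R_X\}.$$

The arrow is *marked* if $X\not\perp R_Y\mid V_o\cup\{R_X\}$.

**Definition 3 (Safe variable).** A variable $X\in V_m$ is

- *self-masked* if $X\not\perp R_X\mid V_o$;
- *conflicted* if, in the conflict graph, it lies on or has a directed path to a directed cycle containing a marked arrow.

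All other substantive variables, including those in $V_o$, are *safe*.

The safe set is found with $O(|V_m|^2)$ d-separation tests. Let $T$ be the set of conflicted variables. The strongly connected components of the conflict graph outside $T$ are called *blocks*.

**Theorem 1 (Form of the fit).** *In every model of $G$,*

$$\hat P(v)=P(v_o)\,\hat P_T(v_T|v_o)\prod_{\text{blocks }K}P(v_K|v_o,R_K=0),\tag{3}$$

*where $\hat P_T$ is the fit computed from $V_o\cup T$ alone. For a subset $I$ of a block, $\hat P(v_I|v_o)=P(v_I|v_o,R_I=0)$. The joint distribution of the safe variables is blindly recoverable.*

Outside the conflicted set, imputation therefore has the same limit as an available-case analysis within strata of $V_o$.

**Example 1.** Let $Z$ be fully observed, let $X,Y,W$ be partially observed, and take

$$X\leftarrow Z\to Y\to W\leftrightarrow R_W,\qquad X\to R_Y\leftarrow R_X.$$

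The conflict graph has a marked arrow from $X$ to $Y$ and unmarked arrows both ways between $Y$ and $W$. Only $W$ is unsafe. No method recovers $P(V)$ [Mohan and Pearl, 2014, Theorem 3], yet imputing all four variables together recovers $P(x,y,z)$.

## 4 Completeness of the Criterion

**Theorem 2 (Completeness).** *In any m-graph, a reduced query $P(a|b)$ is blindly recoverable if and only if every variable in $A\cup B$ is safe. If the condition fails, there are finite state spaces on which the fit gives the wrong answer for almost all conditional probability tables.*

For a query that is not reduced, the proof shows that blind recoverability forces $A$ to be safe and to be d-separated from the unsafe part of $B$ by the safe part. Nothing is therefore lost by dropping the unsafe part.

**Example 2.** In Example 1, replace $W\leftrightarrow R_W$ by $W\to R_W$. The arrow from $Y$ to $W$ becomes marked, so $X,Y,W$ are all conflicted. Even $P(x)$ is now lost, although $R_X$ has no parents and $X\perp\{Y,W\}\mid Z$.

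**Example 3.** Take $Y\leftarrow X\to R_Y$. Let $X$ and $R_X$ be independent fair bits and let $Y=X$. Record $Y$ always when $X=1$, and half of the time when $X=0$. The unique maximizer of (1) puts mass $3/7$ on $(0,0)$ and $4/7$ on $(1,1)$. Using $Y$ as an auxiliary variable thus moves the estimate of $P(X=0)$ from $1/2$ to $3/7$. The error persists in nearby positive models.

## 5 Choosing Auxiliary Variables

A variable omitted from the imputation is treated as latent. Theorem 2 then decides whether any proposed set of variables works.

**Corollary 1.** *If a reduced query is blindly recoverable, it remains so after any partially observed auxiliary variables are omitted.*

This concerns consistency only, since such variables may still reduce variance. Fully observed auxiliary variables can both remove and create bias, and choosing among them is hard.

**Theorem 3.** *Given an m-graph and $A\subseteq V$, it is NP-complete to decide whether $P(a)$ is blindly recoverable with some set of auxiliary variables.*

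## 6 Causal Queries and Attrition

By Theorem 1, any causal estimand that involves only safe variables may be evaluated on the fit. When the estimand is one conditional distribution, Theorem 2 gives the converse after reduction. This covers the effect of a randomized treatment, and the stratum-specific effect $P(y|do(x),z)=P(y|x,z)$ for a back-door set $Z$.

Under *simple attrition*, the treatment $X$ is fully observed and has no parents, and $Y$ is the only partially observed variable. Mohan and Pearl [2014, Theorem 6] give a sufficient condition for recovering the effect. That condition is the exact limit of blind recovery.

**Corollary 2.** *Under simple attrition, $P(y|do(x))=P(y|x)$ is blindly recoverable with some auxiliary set if and only if $Y$ and $R_Y$ are neither adjacent nor joined by an inducing path in the latent projection of $G$.*

## 7 Related Work

Rubin [1976] showed that the mechanism can be ignored in likelihood inference under MAR with distinct parameters. Little et al. [2017] give conditions for ignoring it for subsets of parameters. Gill et al. [1997] study the maximization of (1) for arbitrary manifest laws, and the facts in Section 9.1 are standard in that literature.

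Thoemmes and Rose [2014] showed that auxiliary variables can increase bias, and Mathur and Shpitser [2025] warned about incomplete ones. Mathur and Shpitser [2024] give a graphical criterion for imputation models trained on complete cases. Madley-Dowd et al. [2025] give graphical guidance for imputation in the full sample and in subsamples. Mathur et al. [2026a] characterize MAR mechanistically, and Mathur et al. [2026b] study conditional means with incomplete auxiliary variables. We know of no earlier criterion for the estimator (1) that is necessary and sufficient for all reduced queries in all m-graphs.

Other completeness results answer different questions. Nabi et al. [2020] characterize identification of the full law. Karvanen and Tikka [2024] show that this is equivalent to the existence of *some* imputation method that is correct for every pattern. Saadati and Tian [2019] characterize the validity of an adjustment formula.

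Our use of parity to transmit a bit through colliders follows the proof of Theorem 3 in Mohan and Pearl [2014].

## 8 Conclusion

For discrete data and a saturated model, one set of safe variables determines which reduced queries survive an analysis that ignores the missingness process. Checking a proposed auxiliary set is easy, while finding one is NP-hard. The theorems do not cover parametric imputation models, preliminary deletion of records, or state spaces fixed in advance. For causal estimands that combine several conditional distributions, we prove only sufficiency.

## 9 Appendix

Sections 9.3–9.5 construct biased systems without reference to $G$. Sections 9.6 and 9.7 embed one of them at any conflicted variable. Section 9.8 deduces Theorem 2.

### 9.1 Facts about the fit

Write $\langle f,g\rangle=\sum_v f(v)g(v)$ and $|q|=\sum_v q(v)$. Records of probability zero are omitted from (1) and (2). Note that $\langle\nabla_m q,q\rangle=1$.

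**(F1)** A distribution with $\nabla_m q\le1$ maximizes $L_m$, by Jensen's inequality. All maximizers agree on records of positive probability, by strict concavity of the logarithm.

**(F2)** For positive $m$, the complete records make the Hessian of $L_m$ negative definite on the positive orthant. Hence $\nabla_m$ is injective and locally invertible, and $F$ is analytic.

**(F3)** If some variables are always observed, every maximizer gives them their true law and maximizes separately in each stratum.

**(F4)** If positive laws $m_n$ converge to $m$, every limit point of $F(m_n)$ maximizes $L_m$. To see this, compare with a fixed positive distribution, discard the nonpositive terms for which $m(z)=0$, and pass to the limit.

**(F5)** Suppose the recorded values of some variables, or components of variables, follow a fixed law independently of the pattern and of all other recorded values. Then that law times a maximizer for the others is a maximizer, by substitution in $\nabla_m$.

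### 9.2 Proof of Theorem 1

Work in a stratum of $V_o$ and remove blocks one at a time. Let $W\supseteq T$ be the set remaining, and choose a block $K\subseteq W$ with no arrow to $W\setminus K$. No marked arrow lies inside $K$. For $I\subseteq K$,

$$I\ \perp\ (W\setminus K)\cup R_{W\setminus I}\ \mid\ V_o\cup R_I.$$

Indeed, stop an offending walk from $X\in I$ at its first node in $(W\setminus K)\cup R_{W\setminus X}$. The stopped walk is active given $V_o\cup\{R_X\}$ and yields an excluded arrow.

Thus $q_K=P(v_K|R_K=0)$ has margin $P(v_I|R_I=0)$ on $I$. A record with values $v_I$ on $K$ and part $z'$ on $W\setminus K$ has probability

$$q_K(v_I)\,P(\text{exactly }I\text{ is observed in }K,\ z').$$

Summing over $I$ shows that $q_K$ times the fit for $W\setminus K$ solves (2). Induction gives (3).

If $X\in K$ is safe, then $X\perp R_K\mid V_o$. Otherwise a walk stopped at its first node in $R_K$ would give self-masking or a marked arrow inside $K$. Different blocks are d-separated by $V_o$, since a connecting walk contains no mechanism and gives arrows both ways. Hence the margin of (3) on the safe variables is their true law. ∎

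### 9.3 Erasable variables

In Sections 9.3–9.5 all variables are partially observed and the manifest law is positive. Fix a variable $X$ and call the others *the rest*. Put $\rho=P(R_X=0)$ and $w(s)=P(X=s|R_X=0)$. Denote the law of the rest's record by

- $m^s$, given $X=s$ and $R_X=0$;
- $m^?$, given $R_X=1$;
- $m^-$, unconditionally.

Write the fit as $w(s)\alpha_s(v)$, with margin $\nu=\sum_s w(s)\alpha_s$ on the rest. Equation (2) becomes

$$\rho\,\nabla_{m^s}\alpha_s+(1-\rho)\,\nabla_{m^?}\nu=1\quad\text{for every }s.\tag{4}$$

Suppose $X=(X_0,D)$ with $D\in\{-1,0,1\}$. Its *flag* $N$ equals $-1$ if $D=0$ and $+1$ otherwise. We call $X$ *erasable* if $N$ is fair and independent of $(X_0,R_X,\text{the rest's record})$, and *plain* if in addition $X_0$ is absent. For erasable $X$, the law $m^{(x_0,0)}$ is the average of the $m^{(x_0,d)}$ with weights $w(d|x_0)$. The *bias* of $X$ is

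$$b(X)=\hat P(D=0)-\tfrac12.$$

A mechanism $R_X$ is a *coin* if it is fair and independent of $(X,\text{the rest's record})$.

**Lemma 1.** *Let $X$ be plain.*

*(a) If $\nu=F(m^-)$, then $b(X)=0$.*

*(b) If $R_X$ is a coin and $\nu\ne F(m^-)$, then $b(X)>0$.*

*Proof.* We have $m^-=\rho m^0+(1-\rho)m^?$ and $2b(X)=|\alpha_0|-1$.

(a) Comparing (4) with $\nabla_{m^-}\nu=1$ gives $\nabla_{m^0}\alpha_0=\nabla_{m^0}\nu$. Hence $\alpha_0=\nu$.

(b) Here $m^0=m^?=m^-$. Pair (4) at $s=0$ first with $\nu$ and then with $\alpha_0$ to get

$$\sum_z m^-(z)\frac{\nu(z)}{\alpha_0(z)}=1,\qquad |\alpha_0|=\frac12+\frac12\sum_z m^-(z)\frac{\alpha_0(z)}{\nu(z)}.$$

Since $x+1/x\ge2$, we obtain $|\alpha_0|\ge1$. Equality forces $\alpha_0=\nu$, and then (4) gives $\nu=F(m^-)$. ∎

**Lemma 2.** *Let the manifest law depend analytically on $t$ near $0$, with $X$ erasable. Put $f_s=F(m^s)$ and $\kappa_s(z)=m^s(z)/f_s(z)$. Assume:*

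1. *for all $t$, $f_{(x_0,0)}$ is the average of the $f_{(x_0,d)}$ with weights $w(d|x_0)$;*
2. *at $t=0$, $\alpha_s=f_s$;*
3. *at $t=0$, either all the $f_{(x_0,d)}$ or all the $\kappa_{(x_0,d)}$ are free of $d$.*

*Write $\alpha_s=f_s(1-t\psi_s+O(t^2))$, and let $\psi_s(z)=E_{f_s}[\psi_s|z]$ at $t=0$. Then $b(X)=Ct^2+O(t^3)$. If $C=0$, then $\psi_{(x_0,d)}(z)$ is free of $d$ for every $x_0$ and $z$.*

*Proof.* By (4), $\ell=\nabla_{m^s}\alpha_s$ does not depend on $s$. Expanding gives $\ell=1+tl+O(t^2)$, where, at $t=0$,

$$l(v)=H_s\psi_s(v):=\sum_{z\ni v}\kappa_s(z)\psi_s(z).$$

Since $\langle\ell,\alpha_s\rangle=1$,

$$|\alpha_s|=1-\langle\ell-1,f_s\rangle+t^2J_s+O(t^3),\qquad J_s=\langle l,f_s\psi_s\rangle\big|_{t=0}.$$

Also $2b(X)=\sum_{x_0,d}w(x_0,d)\big(|\alpha_{(x_0,0)}|-|\alpha_{(x_0,d)}|\big)$. Assumption 1 cancels the terms linear in $f_s$, so

$$2C=\sum_{x_0,d}w(x_0,d)\big(J_{(x_0,0)}-J_{(x_0,d)}\big).$$

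Now

$$J_s=\max_\delta\Big\{2\langle l,\delta\rangle-\sum_z\kappa_s(z)\frac{\delta(z)^2}{f_s(z)}\Big\},$$

with unique maximizer $\delta_s=f_s\psi_s$.

If $f_s$ is free of $d$, the objective for $d=0$ is the average of the objectives. Hence $J_{(x_0,0)}$ is at most the average of the $J_{(x_0,d)}$, with equality only if the maximizers coincide.

If $\kappa_s$ is free of $d$, insert the average of the $\delta_s$ into the objective for $d=0$. By Cauchy–Schwarz, $J_{(x_0,0)}$ is at least the average. Equality requires $\delta_s(z)/f_s(z)=\psi_s(z)$ to be free of $d$.

In either case the contributions of different $x_0$ have the same sign, which proves the claim. ∎

### 9.4 Creating bias on a cycle

An *open chain* consists of independent groups of variables arranged in a line. Given all values, the patterns of the groups are independent, and each depends only on the values in the preceding group. The ratio $m(z)/P(z)$ is then the product of the probabilities of each group's pattern given the observed values in the preceding group. Summing from the last group backwards gives $\nabla_mP=1$. **The fit of an open chain is therefore its true law.**

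A variable $D$ *reads* a number $y\in(-2,2)$ if

$$P(D=d\mid y)=\pi(d)(1+dy/2),\qquad \pi(0)=\tfrac12,\quad\pi(\pm1)=\tfrac14.$$

Readers use independent randomness.

A *ring* has cyclically ordered variables $X_1,\dots,X_n$ and independent fair signs $U_1,\dots,U_n$. We call $U_i$ the *forward sign* of $X_i$. Each variable is of one of two kinds, and at least one is a head.

- A *head* $X_i$ reads $U_i$ and is observed exactly when $U_{i-1}=1$.
- A *joint* $X_i$ reads $U_{i-1}U_i$ and its mechanism is a coin.

A *run* is a head together with the joints following it. The signs being read are independent, so the variables are independent with law $\pi$. Put $\chi_I=\prod_{i\in I}(X_i/2)$. Given the values, the head after run $I$ is observed with probability $(1+\chi_I)/2$. Hence

$$\frac{m(z)}{P(z)}=2^{-n}\prod_{\text{runs }I}\big(1+e_I\,\mathbf 1[I\text{ is fully observed}]\,\chi_I\big),$$

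where $e_I=\pm1$ according as the head after $I$ is observed or missing. Expand this product and sum over patterns. A term involving $I$ vanishes unless it also involves the next run. Therefore

$$\nabla_mP=1+2^{-n}\chi_{\{1,\dots,n\}}.\tag{5}$$

A *core* is one of the following systems, with a small parameter $t$.

**I.** A ring with at least two heads, one of them called $Y$. The predecessor of $Y$ reads $t$ times its usual sign.

**II.** One of three systems in which every mechanism except $R_Y$ is a coin.

- (a) A ring with $n\ge2$ and sole head $Y=X_1$, in which $X_n$ reads $(U_{n-1}+t)U_n$.
- (b) $Y$ reads a fair sign $Z$, which is the only other variable. It is observed when the forward sign of $Z$, of conditional mean $tZ$, equals $1$.
- (c) $Y$ and one other variable read the same fair sign $U$, and $Y$ is observed with probability $(1+tU)/4$.

**III.** A ring in which one sign $U_i$ is split in two: $X_i$ uses $M$ in its place, and $X_{i+1}$ uses $U$. An extra variable $X=(X_0,D)$ with a coin mechanism lies between them. Here $X_0$ is a fair sign. Given $X_0$, the signs $M$ and $U$ are independent with means $X_0/2$ and $tX_0$. The component $D$ reads $M$.

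An *entry* of core I or II is $Y$ or a reader with a coin mechanism. The entry of core III is $X$. Reversing a forward sign where its own variable uses it only relabels the nonzero values of that variable or replaces $t$ by $-t$.

**Lemma 3.** *The bias of an entry is nonzero and has one sign for all sufficiently small $t\neq0$.*

*Proof.* **The entry $Y$.** The rest has a law $p$ free of $t$. Given $R_Y=0$, its law is $p(1+tc)$, where $c$ is as follows:

| Core | $c$ |
|---|---|
| I | $\chi_I$ for the run $I$ preceding $Y$ |
| II(a) | $X_n/2$ |
| II(b) | $Z$ |
| II(c) | half the other reader |

The rest is an open chain, whether we condition on nothing, on $R_Y$, or on $(Y,R_Y)$. Its fit is thus always the corresponding true law. This gives assumption 1 of Lemma 2, and assumption 2 by substitution in (4). Assumption 3 holds because $f_s=p(1+tc)$ in core I and $\kappa_s$ is constant in core II.

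Suppose $C=0$, so that $\psi_s=\psi$ for all $s$. Then $\alpha_0=\nu+O(t^2)$, and (4) gives $\nabla_{m^-}\nu=1+O(t^2)$. Thus $\nu=p+O(t^2)$. Since $f_0=p(1+tc)$, it follows that $\psi=c$.

In core I this means $\hat P=P+O(t^2)$. That contradicts (5), whose last term now carries exactly one factor $t$.

In core II it means that, at $t=0$, $E[c\mid Y=s,R_Y=0,z]$ is free of $s$. This fails for the empty record in (b) and (c). In (a) the density given $R_Y=0$, relative to $\pi^{\otimes n}$, is

$$1+tX_n/2+\chi_{\{1,\dots,n\}},\tag{6}$$

so it fails for a record with nonzero values that omits only $X_n$. Hence $C\ne0$.

**A reader with a coin mechanism.** After deleting this reader, the fit gives $Y$ zero bias. In core I the remaining system is an open chain. In II(a) the claim follows from (6) and (F5). In II(c) only $Y$ remains. Since $Y$ is biased in the full system, $\nu\ne F(m^-)$ for this reader, and Lemma 1(b) applies.

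**Core III.** Let $I$ be the part of $X_i$'s run up to and including $X_i$, and put $\beta(s)=E[M|X=s]$. Given $X=s$, the rest is an open chain with last group $I$. Hence

$$f_s=p\,(1+\beta(s)\chi_I),\qquad p=\pi^{\otimes n}.$$

At $t=0$, all the $\kappa_s$ equal one function $\kappa$. The calculation of (5) gives $\nabla_{m^-}p=1+t\gamma$, where $\gamma=2^{-n-1}\chi_{\{1,\dots,n\}}$. The assumptions of Lemma 2 follow.

Suppose $C=0$, and write $\psi_s=\psi_{x_0}$. The conditional mean of $\psi_{x_0}$ given $z$, under $p(1+\beta\chi_I)$, is a ratio of affine functions of $\beta$. It takes equal values at the distinct numbers $\beta(x_0,d)$, so it is constant. Thus

$$\operatorname{Cov}_p(\psi_{x_0},\chi_I\mid z)=0\quad\text{for every }z.\tag{7}$$

It follows that $l=H\psi_{x_0}$, where $H$ is the operator of Lemma 2 formed from $\kappa$ and $p$. This operator is positive definite on $L^2(p)$, so $\psi_{x_0}=\psi$ is free of $x_0$. The first-order term of (4) now reads $2H\psi=-\gamma$.

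The operator $H$ commutes with changing the sign of any variable in $I$, and $\gamma$ is odd in each of them. Hence $\psi=h\chi_I$, where $h\not\equiv0$ depends only on the variables outside $I$. A record observing exactly those variables, with $h\neq0$, contradicts (7). ∎

### 9.5 Carrying bias upstream

Let $\Xi$ be a nonconstant binary random variable defined jointly with a system. Let $m_\theta$ be the mixture, with weights $\theta$ and $1-\theta$, of the two conditional manifest laws given $\Xi$. Call $\Xi$ *influential* if $\theta\mapsto F(m_\theta)$ is not affine on $(0,1)$.

**Lemma 4.**

*(a) If $X$ is erasable and $b(X)\ne0$, its flag is influential. So is $R_X$, if it is a coin.*

*(b) In cores I and II with small $t\neq0$, $R_Y$ is influential. In cores I, II(a) and II(b), if the sign deciding $R_Y$ is multiplied by an independent fair sign $\Xi$, then $\Xi$ is influential.*

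*(c) Let $\Xi$ be influential. One can adjoin a plain variable $X$ with a coin mechanism, whose nonzero values are drawn from $\Xi$ through a positive channel, so that $b(X)>0$.*

*Proof.* (a) If $D=0$ is never recorded, a maximizer puts no mass on it, since moving that mass to $D=1$ increases the likelihood. Likewise, if only $D=0$ is recorded, it receives all the mass. By (F4), a fit affine in the erasure rate would give $b(X)=0$.

Next suppose that the fit is affine in the observation rate $\frac12+\varepsilon$ of $X$. Write it as $q(1+\varepsilon u)$, and put $u(z)=E_q[u|z]$. The manifest law is $m(z)(1+\varepsilon\sigma(z))$, where $\sigma(z)=2$ if $z$ records $X$ and $-2$ otherwise. Equation (2) gives an identity of rational functions:

$$\sum_{z\ni v}\frac{m(z)}{q(z)}\,\frac{1+\varepsilon\sigma(z)}{1+\varepsilon u(z)}=1.$$

If $u\not\equiv0$, its minimum $u_0$ is negative, since $E_qu=0$. Let $E$ be the set where it is attained. Then $u(z)=u_0$ exactly when $z\subseteq E$. The residue at $\varepsilon=-1/u_0$ must vanish. Multiplying that residue by $q(v)$ and summing over $v$ gives

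$$\sum_{z\subseteq E}m(z)\sigma(z)=u_0\sum_{z\subseteq E}m(z)<0.$$

But each record in $E$ that omits $X$ has refinements in $E$ that record $X$ and have the same total probability. The left side is therefore nonnegative, a contradiction. So the fit is constant in the rate. Letting the rate tend to $1$ gives $b(X)=0$, by (F3) and (F4).

(b) Suppose the fit is affine in the weight of $R_Y=0$. By (F3), (F4) and the open-chain observation in Lemma 3, its margins on the rest at the two endpoints are the true laws given $R_Y$. Then $\nu=p=F(m^-)$, and Lemma 1(a) contradicts Lemma 3.

Given either value of $\Xi$, the bias of $Y$ is nonzero, with the same sign. With $\Xi$ averaged out, $R_Y$ is a coin and the system is an open chain, so the bias is zero. Hence the fit is not affine.

(c) Let $\theta_0$ be the actual mixing weight. There are $\theta_1<\theta_0<\theta_2$ whose chord misses $F(m_{\theta_0})$ at $\theta_0$. Otherwise all left and right difference quotients at $\theta_0$ would agree, making the map affine. Choose the channel whose two posteriors are $\theta_1$ and $\theta_2$.

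If $\nu=F(m^-)$, equation (4) gives $\alpha_s=F(m^s)$. Then $F(m_{\theta_0})$ is the average of itself and the chord value, which is false. Lemma 1(b) finishes the proof. ∎

### 9.6 Locating a cycle or a pair in the graph

A *route* is a walk active given $V_o$. A route between substantive variables contains no mechanism. Every interior mechanism of a route *descends*, by a directed part of the route, to one of its ends.

A *wire* is a route with no interior node in $V_m\cup R_T$. Its interior mechanisms are *carriers*. A *self-wire* of $X$ joins $X$ to $R_X$. For distinct $X,Y\in T$, a *step* from $X$ to $Y$ is one of the following:

- a *link*, which is a wire from $X$ to $Y$;
- a *direct step*, which is a wire from $X$ to $R_Y$;
- a *bounce*, which is a self-wire of $X$ followed by a wire from $R_X$ to $R_Y$ whose first edge points into $R_X$.

Direct steps and bounces are *marked*. A marked step *writes* $R_Y$ if its last edge points into $R_Y$. Otherwise it is a bounce whose second wire is a directed path from $R_Y$ to $R_X$.

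Distinct $X,W\in T$ form a *pair* in either of two situations:

1. $W$ has a self-wire and a step from $X$ writes $R_W$.
2. Some route from $X$ to $R_W$ passes through $W$ and has no other interior node in $V_m\cup R_T$.

In the second situation, $W$ has a self-wire and a link to $X$.

Carriers are binary, so we must control how they are shared. Two wires *merge* if their final directed parts coincide from their first common mechanism onwards.

**Lemma 5.** *From every $S\in T$ there is a path of steps, possibly empty, ending at its first contact with a chosen pair or a chosen cycle of steps containing a marked step. They can be chosen so that:*

1. *Wires share carriers only by merging. This occurs only for the two wires of a bounce, for the self-wire and the writing step of a type 1 pair, or for the last path step and the cycle step that write the same mechanism.*
2. *No step writes the mechanism of a variable with a self-wire, except inside the pair.*
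3. *If a cycle variable is entered by a link and left by a bounce, both that link and its self-wire point into it.*

*Proof.* We first show that every member of $T$ is joined by links to a variable that has a marked step or belongs to a pair.

Let $K$ be its component under links. Some $X\in K$ has an arrow to $T\setminus K$ or a marked arrow into $T$. Take a shortest walk from $X$ to $(T\setminus K)\cup R_{T\setminus X}$ that is active given $V_o\cup\{R_X\}$. Every partially observed variable joined to $X$ by a route lies in $K$, so the walk meets $R_T$. Let $R_Y$ be its first node there, and let $Z$ be the last node of $V_m$ before it.

If $Z\ne Y$, we have a direct step from $Z$. If $Z=Y\ne X$, we have a type 2 pair. Otherwise $X$ has a self-wire. In that case, follow the walk from its last visit to $R_X$ to its next node in $V_m\cup R_T$.

- A node in $R_T$ gives a bounce.
- A node in $T$ differs from $X$, by minimality, and gives a type 1 pair.
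- A node $Z'\in V_m\setminus T$ is impossible. It has no arrow into $T$, so both its route back to $R_X$ and the remainder of the walk must pass through $R_{Z'}$. Splicing there would shorten the walk.

This proves the claim.

Next, suppose a step from $X$ meets a carrier that descends along some wire to $R_Y$. Following that descent gives a step writing $R_Y$ if $Y\ne X$. If $Y=X$, then $X$ has a self-wire. In particular:

> (∗) If $X$ belongs to no pair and $W\neq X$ has a self-wire, no step from $X$ writes $R_W$ or meets a carrier descending to $R_W$.

Choose each marked step as short as possible for its endpoints, and, within a pair, as short as possible among writing steps. In a bounce, the self-wire then avoids the descent to the target, and the second wire repeats no carrier. If the two descents to $R_X$ meet, redirect the self-wire at its first meeting so that they merge.

**Case A: a member of a pair is reachable from $S$ by steps.** Take a path $S=X_1,\dots,X_k$ to such a member with the fewest steps. Every carrier of the pair descends to the mechanism of a variable with a self-wire. By (∗), the path avoids these carriers.

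Suppose steps $i<j$ of the path share a carrier. Along step $j$ it descends either to $R_{X_j}$, contradicting (∗), or to $R_{X_{j+1}}$, giving a shorter path.

Inside a type 1 pair $(X,W)$, the self-wire of $W$ may meet a carrier descending to $R_X$. If so, exchange the roles of $X$ and $W$, using the resulting direct step. Now the only possible meeting is on the descent to the written mechanism, where we merge the wires. Property 2 follows from (∗).

**Case B: no pair is reachable.** At each variable, take a marked step if there is one. Otherwise take a link towards the nearest variable that has one. Starting at $S$, this leads into a cycle containing a marked step.

Suppose steps $i<j$ share a carrier. Take the least such $j$ and the first such carrier on step $j$. By (∗), on both steps it descends only to the target. Moreover $X_j\ne X_{i+1}$, since otherwise $(X_i,X_j)$ would be a pair. Redirect step $j$ along step $i$ to $R_{X_{i+1}}$ and discard all later steps. This closes a marked cycle and leaves just the permitted merge.

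Property 2 follows from (∗). A failure of property 3 would give a type 2 pair. ∎

### 9.7 A witness for every conflicted variable

**Lemma 6.** *For every conflicted $S$, there is a model of $G$ with positive tables and a fair sign $N=N(S)$, independent of all the other nodes jointly, such that $E_{\hat P}N\ne0$.*

*Proof.* Take the structure of Lemma 5. The end of its path will be the entry of a core.

**Choosing the core.** For a type 1 pair, use core II(c) with $Y=W$. Regard a type 2 pair as a cycle formed by the link from $W$ to $X$ and the marked route from $X$ to $R_W$.

A cycle variable becomes a head if the cycle step into it is marked. It becomes a joint if that step is a link and both the link and the first wire of the next step point into it. Call the remaining cycle variables *relays*. By property 3, no relay is left by a bounce.

A relay copies the sign through and is always missing, with two exceptions.

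- If the entry is a relay, it becomes $X$ in core III.
- If the entry is the only head and there are no joints, one relay becomes $Z$ in core II(b).

In all other cases use core I or II(a), taking $Y$ to be the entry if the entry is a head. Fix a small $t\ne0$.

**Adding the path.** Work backwards to $S$, adjoining each variable by Lemma 4(c). It observes the flag of its successor if its step is a link, and the successor's mechanism if its step is marked. The exception is a last path step that writes the same mechanism as a cycle step. Its variable observes the multiplier $\Xi$ of Lemma 4(b). By Lemmas 3 and 4, each bit so used is influential and $b(S)\neq0$.

**Realizing the wires.** Cut each wire at its colliders. Each piece carries a fair sign, created at its source and copied along its edges. Each collider, which lies in $V_o$, stores the product of its two signs. Nodes outside $R$ have a separate component for each use.

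Each variable of the system has a prescribed joint law with the signs on its wires. We draw the variable given its incoming signs, and let its children draw the outgoing signs given its value. This reproduces the prescribed law because:

- the incoming signs are independent and fair under that law;
- each outgoing sign is independent of the other signs given the variable.

Only a joint needs both cycle signs to be incoming, and only a relay needs one to be outgoing. Our assignment respects both requirements.

Multiplying the tables and conditioning on $V_o$ now identifies the signs along each wire, up to a fixed reversal. It leaves the product of the prescribed local laws.

**Realizing the mechanisms.** A written mechanism equals $0$ exactly when its incoming sign is $1$. Two writing steps multiply their signs where they merge. A directed wire out of a mechanism transmits that mechanism's value. Other mechanisms of the system are coins, except in the following two situations.

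For a bounce from $X$, let $X$ use the sign on its self-wire. At the merge, compare it with the bit on the second wire, and set $R_X=0$ exactly when they agree. Since $X$ is not a relay, its self-wire sign is fair and independent of its other signs. The comparison is therefore a fair bit independent of the bit being compared. When $X$ is observed, it has used that bit. When $X$ is missing, its value does not affect the manifest law. Applying this substitution in the order of the DAG realizes all the bounces.

In a type 1 pair, set $R_W=0$ with probability $(1+tU)/2$ if the self-wire sign agrees with the sign $U$ delivered by the writing step. Otherwise set $R_W=1$. This gives the manifest law of II(c).

Properties 1 and 2 ensure that these assignments are compatible and that each mechanism holds only one bit. In a type 2 pair, $W$ also stores the signs passing through it. Whenever $W$ is observed, these are determined by $V_o$. All unused nodes, including the variables whose mechanisms are carriers, are independent fair bits.

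**Computing the bias.** In each stratum of $V_o$, the variables of the system have its manifest law, with some signs reversed. Extend its fit by the laws of the unused variables, arbitrary values of the hidden relays, and the determined values of any extra components of $W$. The extension satisfies $\nabla_mq\le1$. By (F1), after summing over unused variables, every maximizer has the same margin on the system.

If the path is nonempty, Lemma 1 gives $b(S)\ge0$ in every stratum, and the inequality is strict in a stratum without reversals. If the path is empty, Lemma 3 gives nonzero biases of one sign in all strata. In either case the flag $N$ of $S$ has nonzero fitted mean.

Finally, replace each node's value by a uniform value with small probability, sparing the system component of $S$, whose table is already positive. All tables become positive. The law of the outgoing signs of $S$ given its incoming signs does not depend on $N$, so $N$ remains independent of all other nodes. By (F4), its fitted mean remains nonzero. ∎

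### 9.8 Proof of Theorem 2

Sufficiency is Theorem 1. Conversely, let $P(a|b)$ be any blindly recoverable query, and split $B$ into its safe and unsafe parts $B_s$ and $B_u$. We prove that $A$ is safe and that $A\perp B_u\mid B_s$. For a reduced query, weak union then forces $B_u=\emptyset$.

**Step 1: $A$ contains no conflicted variable.** Otherwise, in the model of Lemma 6, $E_{\hat P}[N|B]=E_P[N|B]=0$. This contradicts $E_{\hat P}N\ne0$.

**Step 2: $A$ contains no self-masked variable.** Let $S$ be self-masked but not conflicted, and let $\sigma$ be a shortest route from $S$ to $R_S$. It contains no other $W\in V_m$. Such a $W$ would have arrows to and from $S$. The arrow from $S$ would be marked if $\sigma$ contains $R_W$, and the arrow to $S$ would be marked otherwise.

Cut $\sigma$ at its colliders. Let each piece carry an independent bit equal to $1$ with probability $\delta$, and let colliders store sums modulo $2$. Let $S$ equal the first bit, and set $R_S=0$ exactly when the last bit is $1$. Set unused nodes to $0$.

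As $\delta\to0$, $P(S=1)\to0$ and $P(V_o=0)\to1$, while $P(S=1|V_o=0,R_S=0)=1$. Add sufficiently small independent noise to make the tables positive. By Theorem 1, $\hat P(S=1)$ is then close to $1$.

If $S\in A$, recoverability gives $\hat P(s|b)=P(s|b)$, which here depends on $b$ only through its fully observed part. Together with (F3), this gives $\hat P(s)=P(s)$, a contradiction.

Thus $A$ is safe. Suppose $A\not\perp B_u\mid B_s$. Choose a walk $\omega$, active given $B_s$, from some $S\in B_u$ to some $A_0\in A$, with no interior node in $A\cup B_u$. It contains no mechanism.

**Step 3: $S$ is conflicted.** Start from the model of Lemma 6. Give every occurrence of a node on $\omega$ a new sign, except that the sign at $S$ is $N$. Sources on the walk have fair signs. Every other sign is the product of the signs of its parents on the walk and an independent noise sign of mean $\eta$. If $\omega$ points into $S$, draw $N$ in this way, and then draw $S$ from its old law given $N$ and its parents.

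This defines a model with positive tables. The old variables keep their law and are independent of the new signs given $N$. By (F5) and continuity, $E_{\hat P}N\ne0$ for small $\eta>0$.

Let $\chi$ be the product of the new signs at $A_0$ and at the colliders. Among these signs and $N$, the only nonempty product with nonzero mean is $N\chi$, whose mean is $\eta^k$ for some $k\ge1$. Hence $E_P\chi=0$ and $E_P[\chi|B]=\eta^kN$. Recoverability gives

$$E_{\hat P}\chi=\eta^kE_{\hat P}N\ne0.$$

But $\chi$ is a function of safe variables, which contradicts Theorem 1.

**Step 4: $S$ is self-masked but not conflicted.** Use the construction of Step 2 along $\sigma$. Use it also along $\omega$, in separate components and with bit probability $\epsilon$, letting $A_0$ store the last bit.

Let $S$ be the logical OR of its incoming bits, with a private bit of probability $\delta$ standing in for $\sigma$ if $\sigma$ points out of $S$. An outgoing $\sigma$ carries $S$. An outgoing $\omega$ carries $S$, reset to $0$ with probability $\delta$.

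The event $\{V_o=0,R_S=0\}$ has positive probability and forces $S=1$. On $\{B_s=0\}$ all bits of $\omega$ agree. Given also $S=1$, the odds that they are all $0$ rather than all $1$ are $O(\delta)$ for fixed $\epsilon$. Choose $\epsilon$ small, then $\delta$ much smaller, and then add sufficiently small noise. This makes

$$P(A=0\mid S=1,B_s=0)$$

close to $0$. On the other hand, Theorem 1 shows that $\hat P(S=1)$ and $\hat P(A=0,B_s=0)$ are both close to $1$. The corresponding fitted conditional is therefore close to $1$.

The other members of $B_u$ lie on neither walk and are independent of the remaining substantive variables. Recoverability would thus force these two conditionals to agree, a contradiction.

Finally, on the state spaces of any of these counterexamples, some coordinate of the error is a nonzero analytic function on the connected set of positive tables. Its zero set has measure zero. ∎

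### 9.9 Proofs of Corollaries 1 and 2

When a partially observed variable is made latent, attach its mechanism to a new isolated variable, so that the result is again an m-graph. The new variable has no outgoing arrows and, by (F5), does not affect the fit of the others. Since $V_o$ is unchanged, so are self-masking and all arrows among the retained variables. Safe variables therefore stay safe, which proves Corollary 1.

Under simple attrition the conflict graph has no arrows. By Theorem 2, an auxiliary set $Z$ works exactly when $Y\perp R_Y\mid Z\cup\{X\}$. Since $X$ has no parents, adding it to a separator preserves separation. Two nodes can be separated by observed variables exactly when they are neither adjacent nor joined by an inducing path [Verma and Pearl, 1991]. This proves Corollary 2. ∎

### 9.10 Proof of Theorem 3

Membership in NP follows from Theorem 2. We reduce from 3-SAT.

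For each Boolean variable $x$, create a partially observed $W_x$ and fully observed $E_x,E_{\neg x}$, with

$$W_x\leftrightarrow E_x\leftrightarrow E_{\neg x}\leftrightarrow R_{W_x}.$$

For each clause $c$ and position $j\in\mathbb Z_3$, containing the literal $\lambda$, create a partially observed $X_{c,j}$ and a fully observed $C_{c,j}$, with

$$X_{c,j}\to C_{c,j}\to R_{X_{c,j+1}},\qquad E_\lambda\to C_{c,j}.$$

Let $A$ consist of all partially observed variables.

Suppose an auxiliary set works. It contains some $C_{c,j}$ from each clause, since otherwise the three $X_{c,j}$ form a marked cycle. It cannot contain such nodes for both $x$ and $\neg x$. If it did, both $E_x$ and $E_{\neg x}$ would be ancestors of the conditioning set, and $W_x$ would be self-masked. The chosen literals therefore extend to a satisfying assignment.

Conversely, given a satisfying assignment, select $E_\lambda$ and all its children for every true literal $\lambda$. A variable $X_{c,j}$ with a true literal has no outgoing arrow. One with a false literal has only the arrow to $X_{c,j+1}$. An active walk from $W_x$ cannot pass the unselected member of $\{E_x,E_{\neg x}\}$ as a collider, so its arrows lead only to clause variables. No variable is self-masked, and each clause cycle is broken. Every variable is safe, and Theorem 1 applies. ∎
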